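# Resolution-Independent Algorithms for ML Estimation in Tomography: Kullback Regularization on Random Trees and Relaxed M Steps

Claude

*Autonomous unpublished manuscript*

We study maximum likelihood reconstruction of a nonnegative image from Poisson line-integral data, as in two- and three-dimensional PET. We introduce a proximal algorithm whose Kullback regularization is carried by a randomly shifted dyadic tree. For $p$ pixels, an iteration costs one E step plus $O(p\log p)$ operations and enforces nonnegativity exactly. We prove global linear convergence at a rate independent of $p$, whichever pixels vanish at the maximizer. Vanishing relaxation weights give superlinear convergence, again uniformly in $p$. The results require complete sampling, a positive background, order $p\log p$ counts and a bound on the fitted projections. With order $p\log^2p$ counts, the estimator is computed to statistical precision at the cost of a constant number of backprojections of the recorded events.

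## 1 Introduction

Let $d\ge2$, $J\ge1$, $n=2^J$, $h=1/n$ and $p=n^d$. Divide $[0,1)^d$ into $p$ pixels of side $h$. A vector $v\in R^p$ is identified with the function equal to $v_i$ on pixel $i$ and to zero outside the cube. We write $\|v\|$ for its norm in $L^2(R^d)$ and $\hat v$ for its unitary Fourier transform. The parameter set is
$$\Theta=\{\theta\in R^p:\ 0\le\theta_i\le u\ \text{ for all } i\},\qquad 0<u\le\infty .$$

In emission tomography, maximum likelihood (ML) estimation is the problem
$$\max_{\theta\in\Theta}\ \ell(\theta),\qquad \ell(\theta)=\sum_{j=1}^m\big(y_j\log s_j(\theta)-\alpha_js_j(\theta)\big),\qquad s_j(\theta)=(A\theta)_j+b_j. \tag{1}$$
Here $(A\theta)_j$ is the mean line integral of $\theta$ over detector bin $j$. The number $y_j$ is a normalized count, $\alpha_j>0$ is a detection efficiency, and $b_j$ is a known background due to scatter and random coincidences. The classical solver is the EM algorithm of Shepp and Vardi [19]. Its E step consists of one projection and one backprojection, which is also the cost of computing $\nabla\ell$.

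Chrétien and Hero [4, 5] identified EM with a proximal point method regularized by a Kullback distance. For an objective $\Phi$ with EM minorant $Q$, they proposed the relaxed M step
$$\theta^{k+1}=\operatorname{argmax}_\theta\ (1-\lambda_k)\Phi(\theta)+\lambda_kQ(\theta^k,\theta). \tag{2}$$
They proved superlinear convergence to a nondegenerate interior maximizer when $\lambda_k\to0$, and took PET as their application. Three difficulties remain in that application. The maximizer usually has many zero pixels [16]. The constants deteriorate as the pixels shrink. Finally, the second order implementation requires a $p\times p$ linear system at every step.

Our objective is to remove these three difficulties together. We start from the remark in [4] that the density defining the Kullback distance may be chosen freely, and we choose one that sees the image at every scale. Under the assumptions of section 6, we obtain the following.

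- Likelihood accuracy $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ E steps, with a constant independent of $p$, of $m$ and of the active constraints (theorems 1 and 3).
- Each constrained M step is solved exactly in $O(p\log p)$ operations (theorem 2).
- Statistical precision is reached with a constant number of passes over the events (theorem 4).

The rate depends on a bound $U$ for the fitted values $s_j$. Such a bound is automatic when $u<\infty$. When $u=\infty$, the limit of the algorithm is at least as likely as every image obeying the bound, and it is the ML estimator whenever that estimator obeys it.

To our knowledge, the earlier complexity bounds for (1) all grow like a power of $1/\varepsilon$ or a power of $p$. EM and primal-dual methods have $O(1/k)$ guarantees [7, 11], and smoothness relative to the entropy does not by itself allow acceleration [1]. The boundary analysis in [6] concerns cluster points. Accelerated projected gradient methods [13] give order $\sqrt n\log(1/\varepsilon)$ iterations in our setting, and interior point bounds [14] involve order $\sqrt p$ Newton systems or more. Fourier preconditioners [8, 10] address the dependence on resolution, but there is no simple projection onto $\Theta$ in their metric. Splitting [17] and multigrid EM [18] are used in practice without a resolution-independent guarantee.

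Several of our tools have precedents. The smoothing property of line integrals is classical [12]. Multilevel norms of step functions approximate the $H^{-1/2}$ norm up to logarithms [15]. Random trees that always dominate a metric and approximate it on average go back to [2]. Scale-dependent steps with random shifts appear in wavelet deconvolution [23]. Fast constrained solvers are known for Laplacian energies [3, 20]. The new point is that a random tree matches the Fisher information of PET with constant distortion, while leaving the constrained M step exactly solvable.

## 2 Kullback regularization and resolution

In this section, we show why pixelwise regularizations are slow, and we define a multiscale one.

### 2.1 Pixelwise regularization

For a compactly supported $v\in L^2(R^d)$, define the energy
$$\mathcal E(v)=\int_{R^d}\frac{|\hat v(\xi)|^2}{|\xi|}\,d\xi .$$
It is a positive definite quadratic form on $R^p$. Until section 6 we consider any objective with the following curvature.

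**Assumptions 1.** *The function $\Phi$ is twice continuously differentiable near $\Theta$, and there are $0<a\le a'$ such that*
$$a\,\mathcal E(v)\le-\langle v,\nabla^2\Phi(\theta)v\rangle\le a'\mathcal E(v)\qquad\text{for all }\theta\in\Theta,\ v\in R^p. \tag{3}$$

Such a function has a unique maximizer $\theta^*$ in $\Theta$. The optimality condition at $\theta^*$ gives
$$\Phi(\theta^*)-\Phi(\theta)\ge\tfrac a2\,\mathcal E(\theta-\theta^*),\qquad\theta\in\Theta. \tag{4}$$

The EM minorant is a sum of functions of single pixels. This property alone forces a slow rate.

**Proposition 1.** *Let assumptions 1 hold, with $\theta^*$ interior. Let $Q$ be twice continuously differentiable near $(\theta^*,\theta^*)$. Suppose that $Q(\theta',\cdot)$ is a sum of functions of single pixels, that it minorizes $\Phi$, and that $Q(\theta',\theta')=\Phi(\theta')$. Then, for a constant weight $\lambda\in(0,1]$, the Jacobian of iteration (2) at $\theta^*$ has an eigenvalue at least $1-a'/(a\lambda n)$.*

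*Proof.* Let $G=-\nabla^2\Phi(\theta^*)$, and let $F$ be the negative Hessian of $Q(\theta^*,\cdot)$ at $\theta^*$. Then $F$ is diagonal and $F\succeq G$. Differentiating the optimality condition of (2), and using that $Q(\theta',\cdot)$ is tangent to $\Phi$ at $\theta'$, gives the Jacobian
$$\mathrm{Id}-((1-\lambda)G+\lambda F)^{-1}G.$$
Let $\nu$ be the least eigenvalue of $F^{-1}G$. The Jacobian has the eigenvalue $1-\nu/(\lambda+(1-\lambda)\nu)\ge1-\nu/\lambda$.

Let $\mathbf 1$ be the flat image. By scaling, the indicator of a pixel has energy $h^{d+1}\mathcal E(\mathbf 1)$, so $\operatorname{tr}G\le a'h\,\mathcal E(\mathbf 1)$. Also $\operatorname{tr}F=\langle\mathbf 1,F\mathbf 1\rangle\ge a\,\mathcal E(\mathbf 1)$. Since $G\succeq\nu F$, we get $\nu\le a'h/a$. □

Thus EM may need order $n$ iterations to gain one digit. Relaxation removes this factor only if $\lambda$ is of order $1/n$.

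### 2.2 Regularization on a dyadic tree

Fix a shift $\sigma\in\Sigma=\{0,h,\dots,1-h\}^d$. For $0\le l\le J$, consider the grid of cubes
$$\sigma+2^{-l}\big(z+[0,1)^d\big),\qquad z\in Z^d.$$
Let $\Pi_{l,\sigma}$ be the operator that averages a function over each of these cubes. Let $\mathcal D_{l,\sigma}$ be the set of those that meet $[0,1)^d$. Under inclusion, the cubes of all levels form at most $2^d$ trees, whose leaves are the pixels.

Let $k_\sigma(x;\theta)$ be the joint density of independent Gaussian variables $x_S$, one for each cube. For $S\in\mathcal D_{l,\sigma}$, the mean of $x_S$ is $\int_S\theta$ and its variance is $2^{-l(d-1)}$. This variance is proportional to the measure of the set of lines that meet $S$. The Kullback distance between $k_\sigma(\cdot\,;\theta')$ and $k_\sigma(\cdot\,;\theta)$ is $I_\sigma(\theta',\theta)=\frac12T_\sigma(\theta-\theta')$, where
$$T_\sigma(v)=\sum_{l=0}^J2^{l(d-1)}\sum_{S\in\mathcal D_{l,\sigma}}\Big(\int_Sv\Big)^2=\sum_{l=0}^J2^{-l}\|\Pi_{l,\sigma}v\|^2. \tag{5}$$

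## 3 The relaxed multiscale algorithm

Given $\gamma>0$, we replace the EM minorant by
$$Q_\sigma(\theta',\theta)=\Phi(\theta')+\langle\nabla\Phi(\theta'),\theta-\theta'\rangle-\gamma I_\sigma(\theta',\theta).$$
The Gaussian variables serve only to define the regularization. They are not complete data for the Poisson model.

**Definition 1. Relaxed multiscale algorithm.** *Let $\theta^1\in\Theta$, and let $(\lambda_k)$ be a fixed sequence in $(0,1]$. At iteration $k$, draw $\sigma_k$ uniformly from $\Sigma$, independently of the past, and perform*
$$\begin{aligned}&\text{Compute }\nabla\Phi(\theta^k),&&(\textbf{E step})\\ &\theta^{k+1}=\operatorname{argmax}_{\theta\in\Theta}\ (1-\lambda_k)\Phi(\theta)+\lambda_kQ_{\sigma_k}(\theta^k,\theta).&&(\textbf{Relaxed M step})\end{aligned} \tag{6}$$

The objective in (6) is strongly concave, so the recurrence is well defined. We call an iteration with $\lambda_k=1$ a *unit step*. Expectation over the shifts is denoted by $\mathsf E_\sigma$.

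## 4 Convergence

The analysis rests on two inequalities. Every tree dominates the energy, which makes every step an ascent step. The average tree is dominated by the energy, which makes the steps long. The constants in the next two lemmas depend only on $d$.

We use the norm $\|w\|_{-1}=\big\||\xi|^{-1}\hat w\big\|$. It equals the supremum of $\int w\phi$ over Schwartz functions $\phi$ with $\|\nabla\phi\|\le1$. By the Cauchy–Schwarz inequality, the bilinear form of $\mathcal E$ satisfies
$$|\mathcal E(w,w')|\le\|w\|\,\|w'\|_{-1}. \tag{7}$$

**Lemma 1.** *There is $C_1$ such that $\mathcal E(v)\le C_1T_\sigma(v)$ for all $v\in R^p$ and all $\sigma\in\Sigma$.*

*Proof.* Drop $\sigma$ from the notation. Put $w_0=\Pi_0v$ and $w_l=(\Pi_l-\Pi_{l-1})v$ for $l\ge1$. Then $v=\sum_{l=0}^Jw_l$ and $\|w_l\|\le\|\Pi_lv\|$.

For $l\ge1$, the function $w_l$ has mean zero on each cube of level $l-1$. The Poincaré inequality on these cubes gives
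$$\int w_l\phi=\int w_l(\phi-\Pi_{l-1}\phi)\le C2^{-l}\|w_l\|\,\|\nabla\phi\|,$$
so $\|w_l\|_{-1}\le C2^{-l}\|w_l\|$.

The function $w_0$ is supported in $[-1,2]^d$, so $|\hat w_0|\le C\|w_0\|$. Since $1/|\xi|$ is integrable near the origin, $\mathcal E(w_0)\le C\|w_0\|^2$.

Set $z_l=2^{-l/2}\|w_l\|$. These bounds and (7) give, for all $l\le l'$,
$$|\mathcal E(w_l,w_{l'})|\le C2^{-l'}\|w_l\|\,\|w_{l'}\|=C2^{-(l'-l)/2}z_lz_{l'}.$$
Summing over $l$ and $l'$ yields $\mathcal E(v)\le C\sum_lz_l^2\le CT_\sigma(v)$. □

**Lemma 2.** *There is $C_2$ such that $\mathsf E_\sigma T_\sigma(v)\le C_2\,\mathcal E(v)$ for all $v\in R^p$. In particular,*
$$h\|v\|^2\le C_2\,\mathcal E(v). \tag{8}$$

*Proof.* Index the pixels by $z\in Z^d$, and put $V(\eta)=\sum_zv_ze^{-\mathrm i z\cdot\eta}$ for $\eta\in[-\pi,\pi]^d$. A cube of level $l$ has $r=2^{J-l}$ pixels per side. Each lattice cube of this size belongs to the shifted grid with probability $r^{-d}$. Hence $\mathsf E_\sigma\|\Pi_{l,\sigma}v\|^2$ is $h^d$ times the sum, over all such cubes, of the squared mean of $v$. By Parseval's identity,
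$$\mathsf E_\sigma\|\Pi_{l,\sigma}v\|^2=\frac{h^d}{(2\pi)^d}\int_{[-\pi,\pi]^d}|V(\eta)|^2\prod_{q=1}^d\Big(\frac{\sin(r\eta_q/2)}{r\sin(\eta_q/2)}\Big)^2d\eta .$$
The product is at most $\min(1,x^2/r^2)$, where $x=\pi/\max_q|\eta_q|\le\pi\sqrt d/|\eta|$. Moreover $2^{-l}=hr$, and the sum of $r\min(1,x^2/r^2)$ over powers of two is at most $4x$. Therefore
$$\mathsf E_\sigma T_\sigma(v)\le4\pi\sqrt d\ \frac{h^{d+1}}{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{|V(\eta)|^2}{|\eta|}\,d\eta .$$
On the other hand, for $\eta\in[-\pi,\pi]^d$,
$$|\hat v(\eta/h)|^2=\frac{h^{2d}}{(2\pi)^d}|V(\eta)|^2\prod_{q=1}^d\Big(\frac{\sin(\eta_q/2)}{\eta_q/2}\Big)^2\ge\Big(\frac2\pi\Big)^{2d}\frac{h^{2d}}{(2\pi)^d}|V(\eta)|^2 .$$
Restricting the integral defining $\mathcal E(v)$ to these frequencies proves the claim, with $C_2=4\pi\sqrt d\,(\pi/2)^{2d}$. Finally, the term $l=J$ of (5) equals $h\|v\|^2$, which gives (8). □

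We can now state the convergence theorem. Put
$$\kappa=\frac{C_2\gamma}{a},\qquad \pi_k=\prod_{i=1}^k\frac{\kappa\lambda_i}{1+\kappa\lambda_i},\qquad\Delta_k=\Phi(\theta^*)-\Phi(\theta^k).$$

**Theorem 1.** *Let assumptions 1 hold and let $\gamma\ge C_1a'$. For every starting point and every realization of the shifts, $\Phi(\theta^k)$ is nondecreasing. Moreover, for all $k\ge1$,*
$$\mathsf E_\sigma\Delta_{k+1}\le\pi_k\Delta_1,\qquad \mathsf E_\sigma\,\mathcal E(\theta^{k+1}-\theta^*)\le(1+\kappa)\,\pi_k\,\mathcal E(\theta^1-\theta^*). \tag{9}$$

For $\gamma=C_1a'$, the number $\kappa$ depends only on $d$ and $a'/a$. Unit steps give $\pi_k\le e^{-k/(1+\kappa)}$. If $\lambda_k\to0$, then $\pi_{k+1}/\pi_k\to0$, so the bounds are superlinear. Neither interiority nor strict complementarity is assumed.

*Proof.* By (3), lemma 1 and the concavity of $\Phi$,
$$0\le\Phi(\theta)-Q_\sigma(\theta^k,\theta)\le\tfrac\gamma2T_\sigma(\theta-\theta^k),\qquad\theta\in\Theta .$$
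Thus $\Phi(\theta^{k+1})$ is at least the maximum in (6).

As in the usual analysis of proximal methods [13], we compare this maximum with the value at a point of the segment leading to $\theta^*$. Let $v=\theta^*-\theta^k$ and $t\in[0,1]$. Since $\theta^k+tv\in\Theta$,
$$\Phi(\theta^{k+1})\ge\Phi(\theta^k+tv)-\tfrac12\lambda_k\gamma t^2\,T_{\sigma_k}(v).$$
Taking $t=0$ proves monotonicity. By (3),
$$\Phi(\theta^k+tv)\ge\Phi(\theta^k)+t\Delta_k+\tfrac a2t(1-t)\,\mathcal E(v).$$
The vector $v$ does not depend on $\sigma_k$, so lemma 2 applies conditionally on the past:
$$\mathsf E_{\sigma_k}\Delta_{k+1}\le(1-t)\Delta_k+\tfrac a2\big(\kappa\lambda_kt^2-t(1-t)\big)\mathcal E(v). \tag{10}$$
The last term vanishes for $t=1/(1+\kappa\lambda_k)$. Iterating proves the first inequality in (9).

For the second, take $t=1$ at the first step. This gives $\mathsf E_\sigma\Delta_2\le\frac a2\kappa\lambda_1\mathcal E(\theta^1-\theta^*)$. Use the previous choice of $t$ at the later steps, and conclude with (4). □

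## 5 Implementation

A unit step is a quadratic program with $p$ coupled variables and bound constraints. We solve it in two sweeps of the tree. The recursion is a special case of the one used for quadratic flows in series-parallel networks [21].

**Theorem 2.** *Given $g=\nabla\Phi(\theta^k)$, a unit step can be computed exactly with $O(p\log p)$ arithmetic operations and comparisons.*

*Proof.* Put $x=\theta-\theta^k$, so that $x_i\in[-\theta_i^k,u-\theta_i^k]$. For a cube $S$ of level $l$, let $x(S)$ be the sum of the $x_i$ over its pixels, and let $w_S=\gamma2^{l(d-1)}h^{2d}$. For real $t$, let $\mathcal P_S(t)$ be the problem of minimizing
$$\frac12\sum_{S'\subseteq S}w_{S'}\,x(S')^2-\sum_{i\subseteq S}(g_i+t)x_i$$
under the bounds on the $x_i$. It has a unique solution. Let $\rho_S(t)$ be the value of $x(S)$ at that solution. The unit step consists in solving $\mathcal P_S(0)$ for each root $S$.

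For a pixel $i$, the number $\rho_i(t)$ is the projection of $(g_i+t)/w_i$ onto $[-\theta_i^k,u-\theta_i^k]$. This function of $t$ is continuous, nondecreasing and piecewise affine, with at most two breakpoints.

Suppose that the functions $\rho_{S'}$ of the children $S'$ of $S$ are continuous, nondecreasing and piecewise affine. Put
$$V_S=\sum_{S'\text{ child of }S}\rho_{S'},\qquad\Gamma_S(\tau)=\tau+w_SV_S(\tau).$$
Then $\Gamma_S$ is an increasing piecewise affine bijection of $R$. Let $x$ be the concatenation of the solutions of the problems $\mathcal P_{S'}(\tau)$, so that $x(S)=V_S(\tau)$. Since $w_Sx(S)-\Gamma_S(\tau)=-\tau$, the partial derivatives of the objective of $\mathcal P_S(\Gamma_S(\tau))$ at $x$ are those of the children's objectives. The bounds are the same, so $x$ solves $\mathcal P_S(\Gamma_S(\tau))$. Hence
$$\rho_S=V_S\circ\Gamma_S^{-1}. \tag{11}$$

By induction, $\rho_S$ is continuous, nondecreasing and piecewise affine, with at most two breakpoints per pixel of $S$. We obtain it by merging at most $2^d$ sorted lists and applying (11), in time proportional to the number of these pixels. The upward sweep therefore costs $O(p)$ per level.

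In the downward sweep, each root receives $t=0$. A cube that receives $t$ passes $\Gamma_S^{-1}(t)$ to its children. A pixel that receives $t$ returns $x_i=\rho_i(t)$. This also costs $O(p)$ per level, and there are $J+1=O(\log p)$ levels. □

Relaxed steps need no separate solver. Lemmas 1 and 2 imply $\kappa\ge1$, so $\kappa\lambda/(1+\kappa\lambda)\ge\lambda/2$. The contraction that theorem 1 guarantees for weight $\lambda$ is therefore also achieved by $\lceil(1+\kappa)\log(2/\lambda)\rceil$ unit steps.

## 6 Application to Poisson data

We now verify assumptions 1 for PET, starting from the geometry of the scanner and the law of the counts.

### 6.1 Presentation of the problem

An oriented line is a pair $L=(\omega,z)$ with $\omega\in S^{d-1}$ and $z\in\omega^\perp$. Lines carry the measure $d\mu=dz\,d\omega$ and the distance $|\omega-\omega'|+|z-z'|$. Write $Xv(L)=\int v(z+t\omega)\,dt$. The bins $B_1,\dots,B_m$ are disjoint measurable sets of lines, and
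$$(Av)_j=\frac1{\mu(B_j)}\int_{B_j}Xv\,d\mu .$$
We observe counts $Y_j$ and set $y_j=Y_j/N$ in (1), where $N$ is the exposure.

**Assumptions 2.** *For some $K\ge1$ and $\delta>0$:*

*(i) Each bin has diameter at most $\delta$, has measure at least $\delta^{2d-2}/K$, and consists of lines with $|z|\le K$.*

*(ii) The bins cover all the lines that meet the unit cube and have direction in a set $\Omega$. For every $\xi\ne0$, the $(d-2)$-dimensional measure of $\Omega\cap\xi^\perp$ is at least $1/K$.*

*(iii) The counts are independent Poisson variables, with $K^{-1}\le\mathsf EY_j/(N\mu(B_j))\le K$. The backgrounds satisfy $K^{-1}\le b_j\le K$.*

*(iv) $\delta\le c_0h$, where $c_0=c_0(d,K)\le1/4$ is fixed in lemma 3.*

In the plane, (ii) says that all directions are measured. In dimension three, it holds for the equatorial band of directions seen by a cylindrical scanner. Condition (iv) says that the detectors resolve the pixels. The bins may be much finer than this, so most counts may be zero. The total count is of order $N$.

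We call the model *well specified* if $\mathsf EY_j=N\alpha_js_j(\theta^\circ)$ for some $\theta^\circ\in\Theta$. This is assumed only where stated. From now on, $c$ and $C$ are positive constants depending only on $d$ and $K$.

### 6.2 Curvature of the likelihood

**Lemma 3.** *If $c_0$ is small enough, then for all $v\in R^p$,*
$$c\,\mathcal E(v)\le\sum_j\mu(B_j)(Av)_j^2\le C\,\mathcal E(v),\qquad\max_j\,(Av)_j^2\le Cp\,\mathcal E(v). \tag{12}$$

*Proof.* For a set of directions $\Omega'$ and a compactly supported $w\in L^2$, the Fourier slice theorem [12] gives
$$\int_{\omega\in\Omega'}|Xw|^2d\mu=2\pi\int_{\Omega'}\int_{\omega^\perp}|\hat w|^2\,d\xi\,d\omega=2\pi\int_{R^d}|\Omega'\cap\xi^\perp|\,\frac{|\hat w(\xi)|^2}{|\xi|}\,d\xi. \tag{13}$$
By (ii), the integral of $|Xv|^2$ over the union of the bins lies between $c\,\mathcal E(v)$ and $C\mathcal E(v)$. It exceeds the sum in (12) by
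$$D=\sum_j\frac1{2\mu(B_j)}\iint_{B_j\times B_j}|Xv(L')-Xv(L)|^2\,d\mu(L')\,d\mu(L)\ \ge0 .$$

To bound $D$, consider a random rigid motion $M:x\mapsto Ox+e$. Here $O$ is uniform among the rotations within $2\delta$ of the identity in operator norm. The vector $e$ is independent of $O$ and uniform in the ball of radius $2(1+2K)\delta$.

Fix $L=(\omega,z)$ with $|z|\le K$, and let $L'=(\omega',z')$ be within distance $\delta$ of $L$. Some rotation within $\delta$ of the identity maps $\omega$ to $\omega'$. It may be composed with any rotation within $\delta$ of the identity that fixes $\omega$. Hence $O\omega$ has density at least $c\delta^{1-d}$ at $\omega'$. Given $O$ with $O\omega=\omega'$, the foot point of $ML$ is $Oz$ plus the projection of $e$ onto $\omega'^\perp$. Since $|z'-Oz|\le(1+2K)\delta$, its density at $z'$ is at least $c\delta^{1-d}$.

Thus $ML$ has density at least $c\delta^{2-2d}$ on the $\delta$-neighborhood of $L$. Using (i), the identity $Xv(ML)=X(v\circ M)(L)$ and (13), we get
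$$D\le C\,\mathsf E_M\int|Xv(ML)-Xv(L)|^2d\mu(L)\le C\,\mathsf E_M\,\mathcal E(v\circ M-v).$$

Join $M^{-1}$ to the identity in unit time by rigid motions that move the points of the unit cube at speed at most $C\delta$. Integrating $\nabla\phi$ along this path gives
$$\int(v\circ M-v)\,\phi=\int v\,(\phi\circ M^{-1}-\phi)\le C\delta\|v\|\,\|\nabla\phi\| .$$
So $\|v\circ M-v\|_{-1}\le C\delta\|v\|$, while $\|v\circ M-v\|\le2\|v\|$. By (7) and (8),
$$D\le C\delta\|v\|^2\le Cc_0\,\mathcal E(v).$$
A small $c_0$ now gives the first claim.

For the second, a line has length at most $\sqrt d$ in the cube and at most $\sqrt d\,h$ in each pixel. By the Cauchy–Schwarz inequality and (8),
$$|Xv(L)|^2\le dh\sum_iv_i^2=dh^{1-d}\|v\|^2\le Cp\,\mathcal E(v).\qquad\square$$

Let $H$ be the quadratic form $H(v)=\sum_jy_j(Av)_j^2$, and let $\bar H=\mathsf EH$. We use the same letters for their matrices. By (iii) and lemma 3, $c\,\mathcal E\le\bar H\le C\mathcal E$.

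**Lemma 4.** *There is an event $\mathcal G$, of probability at least $1-3p\,e^{-cN/p}$, on which $c\,\mathcal E\le H\le C\mathcal E$ and $\sum_jy_j\le C$.*

*Proof.* We use the following case of the matrix Chernoff inequality [22, Theorem 1.1]. Consider finitely many independent positive semidefinite $p\times p$ matrices, each of norm at most $\varrho$, whose expectations sum to the identity. Their sum has an eigenvalue outside $[1/2,3/2]$ with probability at most $2p\,e^{-1/(10\varrho)}$.

Let $A_j$ be row $j$ of $A$. Each count in bin $j$ contributes $N^{-1}\bar H^{-1/2}A_j^TA_j\bar H^{-1/2}$ to $\bar H^{-1/2}H\bar H^{-1/2}$. By (12), this contribution has norm at most $Cp/N$. Replace each $Y_j$ by a sum of $q$ independent Bernoulli variables of mean $\mathsf EY_j/q$. Apply the inequality and let $q\to\infty$. We obtain $\frac12\bar H\le H\le\frac32\bar H$ outside an event of probability at most $2p\,e^{-cN/p}$.

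Finally, $\sum_jY_j$ is Poisson with mean between $cN$ and $CN$. It exceeds twice its mean with probability at most $e^{-cN}$. □

### 6.3 The multiscale algorithm for PET

The logarithm loses its curvature at infinity. Fix $U\ge K$ and define
$$\varphi_U(s)=\begin{cases}\log s,& s\le U,\\[2pt] \log U+\dfrac{s-U}U-\dfrac{(s-U)^2}{2U^2},& s>U.\end{cases}$$
Let $\ell_U$ be the function (1) with $\varphi_U$ in place of $\log$. Then $\ell_U\le\ell$. The two functions have the same values and gradients on
$$\Theta_U=\{\theta\in\Theta:\ s_j(\theta)\le U\text{ for all }j\}.$$
Computing $\nabla\ell_U$ costs one projection and one backprojection.

**Theorem 3.** *Let assumptions 2 hold. There is $\gamma=\gamma(d,K)$ such that the following holds on $\mathcal G$, for every $u$ and every $U\ge K$. The function $\Phi=\ell_U$ has a unique maximizer $\theta^*$ in $\Theta$, and theorem 1 applies to it with*
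$$\kappa\le CU^2 .$$
*Starting from $\theta^1=0$, we have $\Delta_1\le CU^2$, and hence*
$$\mathsf E_\sigma\,\ell(\theta^{k+1})\ \ge\ \max_{\theta\in\Theta_U}\ell(\theta)-CU^2\pi_k. \tag{14}$$
*The point $\theta^*$ is the unique ML estimator over all of $\Theta$ in each of the following cases:*

*(a) $u<\infty$ and $U\ge\sqrt d\,u+K$. In this case $\ell_U=\ell$ on $\Theta$.*

*(b) Either $\theta^*$ or the ML estimator belongs to $\Theta_U$.*

*(c) The model is well specified, $U\ge2\max_js_j(\theta^\circ)$, and the data lie outside a further event of probability at most $CU^2p^2/N$.*

In particular, once $N\ge Cp\log p$, with high probability $O(U^2\log(U/\varepsilon))$ unit steps give expected accuracy $\varepsilon\le1/2$, at every resolution.

*Proof.* On $\Theta$ we have $s_j\ge1/K$, so $U^{-2}\le-\varphi_U''(s_j)\le K^2$. Hence
$$U^{-2}H\preceq-\nabla^2\ell_U\preceq K^2H.$$
By lemma 4, assumptions 1 hold with $a=c/U^2$ and $a'=C$. Take $\gamma=C_1a'$.

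For $x\ge0$,
$$\varphi_U(b_j+x)-\varphi_U(b_j)\le Kx-\frac{x^2}{2U^2}\le\frac{K^2U^2}2 .$$
Since $\alpha_j(A\theta)_j\ge0$ and $\sum_jy_j\le C$, this gives $\Delta_1\le CU^2$. Inequality (14) follows from (9), because $\ell\ge\ell_U$ with equality on $\Theta_U$.

The function $\ell$ is strictly concave on $\Theta$, since $H$ is positive definite. At a point of $\Theta_U$, the first order conditions for maximizing $\ell$ and $\ell_U$ over $\Theta$ coincide. This proves (b). In case (a), $\Theta_U=\Theta$.

For (c), we first assume only that the model is well specified with $\theta^\circ\in\Theta_U$. The score
$$\zeta=\nabla\ell_U(\theta^\circ)=\sum_j\frac{y_j-\mathsf Ey_j}{s_j(\theta^\circ)}\,A_j^T$$
is centered, with covariance at most $K^2\bar H/N$. So $Z^2=\langle\zeta,\bar H^{-1}\zeta\rangle$ satisfies $\mathsf EZ^2\le K^2p/N$. With $v=\theta^*-\theta^\circ$, we have on $\mathcal G$
$$0\le\ell_U(\theta^*)-\ell_U(\theta^\circ)\le CZ\,\mathcal E(v)^{1/2}-\tfrac a2\,\mathcal E(v).$$
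It follows that
$$\mathsf E\big[1_{\mathcal G}\,\mathcal E(\theta^*-\theta^\circ)\big]\le CU^4\,p/N. \tag{15}$$
Now let $U\ge2\max_js_j(\theta^\circ)$. If $\theta^*\notin\Theta_U$, then $(Av)_j>U/2$ for some $j$, so $\mathcal E(v)\ge cU^2/p$ by (12). Markov's inequality and (15) bound the probability that this happens on $\mathcal G$ by $CU^2p^2/N$. Otherwise (b) applies. □

Penalized likelihoods are covered too. Subtract from $\ell_U$ a convex $C^2$ penalty whose Hessian form is at most $\beta h\|v\|^2$. By (8), assumptions 1 remain true with $a'+C_2\beta$ in place of $a'$. The rate is thus independent of resolution whenever the curvature of the penalty is at most a constant times that of the likelihood in a single pixel.

### 6.4 Total cost of a reconstruction

By (i) and (iv), each row of $A$ has $O(n)$ nonzero entries. Backprojecting the list of recorded events therefore costs $O(nN)$ operations. We show that an entire reconstruction has the same order of cost. The vector $\sum_j\alpha_jA_j^T$ does not depend on the data and is taken as given.

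We use the familiar device of growing subsamples [9]. Let $C_3$ be a large constant, and suppose $N\ge C_3p\log^2p$. Choose the integer $R\ge0$ such that the exposures $N_r=2^{r-R}N$ satisfy
$$C_3p\log p\le N_0<2C_3p\log p.$$
Give each event an independent uniform label in $[0,1]$. Stage $r=0,\dots,R$ uses the events with label at most $2^{r-R}$, and exposure $N_r$. It performs $k_0$ unit steps from the output $\vartheta_{r-1}$ of the previous stage, with $\vartheta_{-1}=0$. Here $k_0$ is the least integer with $(1+\kappa)\pi_{k_0}\le1/4$.

**Theorem 4.** *Let assumptions 2 hold, and let the model be well specified with $\theta^\circ\in\Theta_U$. Let $0<\varepsilon\le1/2$. Follow the stages above by $O(\log(1/\varepsilon))$ unit steps on the full data, and call the result $\vartheta$. There is an event $\mathcal G'$, of probability at least $1-1/p$, on which the total cost is $O(nN\log(1/\varepsilon))$, and*
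$$\mathsf E\big[1_{\mathcal G'}\,\mathcal E(\vartheta-\theta^*)\big]\le\varepsilon\,\frac pN,\qquad\mathsf E\big[1_{\mathcal G'}\,\mathcal E(\vartheta-\theta^\circ)\big]\le C\,\frac pN .$$
*The constants here depend only on $d$, $K$ and $U$.*

The Fisher information is comparable to $N\mathcal E$, so $p/N$ is the order of the Cramér–Rao bound for this loss.

*Proof.* By Poisson thinning, the data of stage $r$ satisfy assumptions 2 with exposure $N_r$. Let $\mathcal G'$ be the intersection of the corresponding events of lemma 4. Its complement has probability at most $\sum_r3p\,e^{-cN_r/p}$, which is at most $1/p$ for large $C_3$.

For a random vector $v$, write $[v]=\big(\mathsf E[1_{\mathcal G'}\mathcal E(v)]\big)^{1/2}$. This is a seminorm. Let $\theta_r^*$ be the maximizer at stage $r$. By (9) and (15),
$$[\vartheta_r-\theta_r^*]\le\tfrac12[\vartheta_{r-1}-\theta_r^*],\qquad[\theta_r^*-\theta^\circ]\le C\sqrt{p/N_r}.$$
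Hence
$$[\vartheta_r-\theta^\circ]\le\tfrac12[\vartheta_{r-1}-\theta^\circ]+C\,2^{(R-r)/2}\sqrt{p/N}.$$
Since $0\le(A\theta^\circ)_j\le U$, lemma 3 gives $[\theta^\circ]\le C$. Iterating,
$$[\vartheta_R-\theta^\circ]\le C2^{-R}+C\sqrt{p/N}\le C\sqrt{p/N}.$$
The last step uses $2^{-R}\le2C_3p\log p/N$ and $N\ge C_3p\log^2p$.

It follows that $[\vartheta_R-\theta^*]\le C\sqrt{p/N}$. The final steps give the first bound by (9). The second follows from (15).

On $\mathcal G'$, stage $r$ has $O(N_r)$ events. By theorem 2, each of its iterations costs $O(nN_r+p\log p)=O(nN_r)$. Since $\sum_rN_r\le2N$, the bound on the cost follows. □

## 7 Conclusion

With a Kullback regularization carried by a random dyadic tree, the constrained PET likelihood can be maximized by ascent steps that cost as much as an EM step, at a rate that does not depend on the resolution. Relaxation makes this rate superlinear, globally and on the boundary of the parameter set.

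Two restrictions remain. The background must be bounded below, so the background-free model written in [4] is not covered. Also, for $u=\infty$, we have shown that the projections of the ML estimator are bounded only when $N\gg p^2$. At lower counts the guarantee (14) still holds, but the identification of the limit with the unrestricted ML estimator rests on condition (b) of theorem 3. We have not optimized the constants, and we report no simulations.
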